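# A critical exponent for the averaged generalized proximity iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi_f$ be the generalized proximity operator of a proper lower semicontinuous convex function $f$ on $\ell_p^d$, where $1<p<\infty$ and $3\le d<\infty$, and let $0<\alpha<1$. We prove that the iteration $x_{n+1}=(1-\alpha)x_n+\alpha\pi_f(Jx_n)$ converges for every $f$ with a minimizer and every $x_0\in\operatorname{dom}f$ if and only if $p>3/2$. For $p>3/2$ the limit is a minimizer and the function values converge at the rate $o(1/n)$. For $p\le 3/2$ we construct a Lipschitz convex function that attains its minimum and has a sequence of iterates tending to infinity.

**MSC:** 47J25; 46B20; 65K10; 90C25

**Keywords:** generalized proximity operator; duality mapping; Mann iteration; Bregman distance; critical exponent

## 1 Introduction

A proper lower semicontinuous convex function $f$ on a Hilbert space has the proximity operator $\operatorname{prox}_f=(I+\partial f)^{-1}$. If $f$ has a minimizer and $0<\alpha\le1$, the iteration $x_{n+1}=(1-\alpha)x_n+\alpha\operatorname{prox}_fx_n$ converges weakly to a minimizer [1].

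Let $X$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$. Alber [2] replaced the squared distance by $V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2$, and Wu and Huang [3] added a convex function to it. This leads to the envelope and the generalized proximity operator

$$e_V^f(x^*)=\min_{x\in X}\Big\{f(x)+\tfrac12V(x^*,x)\Big\},\qquad \pi_f=(J+\partial f)^{-1}.$$

In [4], Guan proposed the scheme

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f(Jx_n-Ax_n)\tag{1.1}$$

for the variational inequality $0\in Ax+\partial f(x)$, and proved that a subsequence converges to a solution. The hypotheses there include $f\ge 0=f(0)$ and $\|Jx-Ax\|\le\|x\|$ on $\operatorname{dom}f$. Together they force the origin to be a solution. It is therefore natural to ask whether the scheme finds a solution when none is known beforehand. The question is nontrivial already for $A=0$ in finite dimensions. By [4, Proposition 3.2], the scheme then reads

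$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f(Jx_n)=x_n-\alpha_n\nabla e_V^f(Jx_n).\tag{1.2}$$

For $\alpha_n=1$, (1.2) is the Bregman proximal point method analysed by Chen and Teboulle [5]. Kamimura, Kohsaka and Takahashi [6] allowed averaging, but carried it out in $X^*$. In both cases $V(Jx_n,z)$ decreases for every solution $z$. Averaging in $X$, as in (1.2), destroys this property. Such averages also occur in line-search methods. Bonettini, Loris, Porta and Prato [7] proved stationarity of cluster points for general distances, and convergence of the whole sequence for convex problems with scaled Euclidean distances. Ochs, Fadili and Brox [8] obtained subsequential results for Bregman distances. Recently, Chen, Fan and So [9] proved convergence of bounded Bregman iterates for a class of separable kernels under a scaled Kurdyka–Łojasiewicz condition. These results do not decide whether (1.2) is bounded for an arbitrary convex function with a minimizer.

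In this paper we settle the question for (1.2) in $\ell_p^d$, $3\le d<\infty$, with weights bounded away from zero. If $p>3/2$, the whole sequence converges whenever $f$ has a minimizer. If $p\le3/2$, it can tend to infinity for each constant weight in $(0,1)$ (Theorem 3.1).

The following heuristic explains the exponent. A coordinate that oscillates about zero with amplitude $a$ dissipates about $a^p$ per step. It also makes the averages in $X$ and $X^*$ differ by about $a^{p-1}$. Convexity forces this dissipation to be paid for by a loss of squared speed in the other coordinates, which is at most of order $n^{-3}$ per step on average. The resulting errors $n^{-3(p-1)/p}$ are summable exactly when $p>3/2$.

Three ingredients are classical. Our Lyapunov function has the form used in [5, 10]. Lemma 3.3 is modelled on the fact that the speed of a convex gradient flow in Hilbert space is nonincreasing [11]. The counterexample uses the standard construction of a convex function with prescribed subgradients [12, Section 24]. The main new step is the estimate in Proposition 3.2.

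## 2 Preliminaries

Let $1<p<\infty$ and $q=p/(p-1)$. Let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions on $X$. In this section $X$ is $\ell_p^d$ or $\ell_p$, and constants depend only on $p$. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$. The subscript $i$ refers to coordinates. Put

$$j(s)=|s|^{p-1}\operatorname{sgn}s,\qquad \omega(s)=|s|^{p/2}\operatorname{sgn}s,\qquad \psi(x)=\tfrac1p\|x\|^p .$$

With $j$ acting coordinatewise, for $x\ne0$ we have

$$Jx=c(x)j(x),\qquad c(x)=\|x\|^{2-p}=\chi(\psi(x)),\qquad \chi(s)=(ps)^{(2-p)/p}.$$

The function $D(\xi,x)=\frac12V(Jx,\xi)$ is the Bregman distance of $\frac12\|\cdot\|^2$. We use the following standard facts [2, 5, 13]:

1. $D(x,y)\ge\frac12(\|x\|-\|y\|)^2$;
2. $\langle Jx-Jy,y-\xi\rangle=D(\xi,x)-D(\xi,y)-D(y,x)$, and in particular $D(x,y)\le\langle Jx-Jy,x-y\rangle$;
3. $\inf\{D(x,y):\|x\|=1,\ \|x-y\|\ge\epsilon\}>0$ for every $\epsilon>0$;
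4. if $p\le2$, then $\langle Jx-Jy,x-y\rangle\ge(p-1)\|x-y\|^2$.

**Lemma 2.1** *For real $s\ne s'$ put $m=|s|+|s'|$, $v=s-s'$, $\mu=j(s)-j(s')$ and $e=\mu v$. Then:*

(i) *$|\mu|\asymp m^{p-2}|v|$ and $e\asymp m^{p-2}v^2\asymp|\omega(s)-\omega(s')|^2\asymp\frac1p|s|^p-\frac1p|s'|^p-j(s')v$;*

(ii) *$|\xi|\,|\mu-j'(\xi)v|\le Ce$ for every $\xi\neq0$ between $s$ and $s'$;*

(iii) *$|j(s-\alpha v)-j(s)+\alpha\mu|\le Ce^{1/q}$ for $0\le\alpha\le1$, and $|\mu|\le Ce^{1/q}$ if $p\le2$.*

*Proof* If $|v|\le m/4$, all points between $s$ and $s'$ have modulus in $[m/4,m]$. Taylor's formula then gives (i), (ii), and the bound $Cm^{p-3}v^2$ for the first expression in (iii). If $|v|>m/4$, the same estimates follow from homogeneity and compactness. To finish (iii), note that $|v|\le m$ and

$$(m^{p-3}v^2)^q=m^{p-2}v^2(|v|/m)^{2q-2},\qquad (m^{p-2}|v|)^q=m^{p-2}v^2(|v|/m)^{q-2}.\qquad\square$$

**Lemma 2.2** *Suppose that $\frac12\le\|\xi\|\le2$ on the segment $[x,y]$. Put $v=x-y$ and $P=\langle j(x)-j(y),v\rangle$. Then $P\le CD(x,y)$. Moreover, the derivative of $\theta\mapsto c(x-\theta v)$ on $[0,1]$ is $O(\sqrt P)$, and its oscillation is $O(P)$.*

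*Proof* The derivative of $\frac12\|\cdot\|^2$ along the segment is absolutely continuous. Almost everywhere the second derivative is

$$(p-1)\|\xi\|^{2-p}\sum_{v_i\ne0}|\xi_i|^{p-2}v_i^2+(2-p)\|\xi\|^{2-2p}\langle j(\xi),v\rangle^2 .$$

This is at least $C^{-1}$ times the second derivative of $\psi$, by the Cauchy–Schwarz inequality when $p>2$. Integrating twice and using Lemma 2.1(i), we get $P\le CD(x,y)$.

The derivative of $c(x-\theta v)$ is $-\chi'(\psi(\xi))\langle j(\xi),v\rangle$, where $\xi=x-\theta v$. The last factor has oscillation $P$, and it is $O(\sqrt P)$ by Lemma 2.1(i) and the Cauchy–Schwarz inequality. The remaining assertions follow. □

## 3 Main results

Let $X=\ell_p^d$ and let $f\in\Gamma_0(X)$ have a minimizer. Let $\{x_n\}$ be generated by (1.2), where

$$x_0\in\operatorname{dom}f,\qquad 0<\underline\alpha\le\alpha_n\le1 .$$

Put

$$y_n=\pi_f(Jx_n),\qquad v_n=x_n-y_n,\qquad w_n=Jx_n-Jy_n\in\partial f(y_n),$$

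$$t_n=\alpha_0+\dots+\alpha_{n-1},\qquad r_n=f(x_n)-\min f .$$

By fact 2,

$$f(y_n)-f(\xi)\le D(\xi,x_n)-D(\xi,y_n),\quad\forall\xi\in X.\tag{3.1}$$

The difference between averaging in $X$ and in $X^*$ is measured by the *defect*

$$u_n=Jx_{n+1}-(1-\alpha_n)Jx_n-\alpha_nJy_n .$$

**Lemma 3.1** *Let $z$ be a minimizer and $\Phi_n=D(z,x_n)+(1+t_n)r_n$. Then*

$$r_n-r_{n+1}\ge\alpha_nD(x_n,y_n),\qquad \Phi_{n+1}+t_{n+1}(r_n-r_{n+1})\le\Phi_n+\|z\|\|u_n\|.\tag{3.2}$$

*If $\liminf\|x_n\|=0$ or $\sum\|u_n\|<\infty$, then $\{x_n\}$ converges to a minimizer and $r_n=o(1/n)$.*

*Proof* Convexity of $f$ gives $r_{n+1}\le(1-\alpha_n)r_n+\alpha_n(f(y_n)-f(z))$. Together with (3.1) for $\xi=x_n$, this yields the first inequality. Convexity of $\|\cdot\|^2$ and (3.1) for $\xi=z$ give

$$\begin{aligned}D(z,x_{n+1})&\le(1-\alpha_n)D(z,x_n)+\alpha_nD(z,y_n)-\langle u_n,z\rangle\\&\le D(z,x_n)-\alpha_n\big(f(y_n)-f(z)\big)+\|z\|\|u_n\|,\end{aligned}\tag{3.3}$$

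and the second inequality follows.

Suppose that a subsequence of $\{x_n\}$ tends to $0$. Since $D(x_n,y_n)\to0$, the corresponding $y_n$ also tend to $0$. By (3.1) and lower semicontinuity, $0$ is a minimizer. With $z=0$, (3.3) shows that $x_n\to0$.

Suppose instead that $\sum\|u_n\|<\infty$. Then $\{\Phi_n\}$ is bounded, so $\{x_n\}$ is bounded and $r_n\to0$. Every cluster point is a minimizer, and we take one as $z$. By (3.3), $D(z,x_n)$ converges. Its limit must be zero, so $x_n\to z$.

In both cases (3.2) gives $r_n\to0$ and $\sum t_{n+1}(r_n-r_{n+1})<\infty$. Hence $t_nr_n\le\sum_{k\ge n}t_{k+1}(r_k-r_{k+1})\to0$. □

For $p\ge 2$ it suffices to estimate each defect separately.

**Proposition 3.1** *If $p\ge2$, then $\{x_n\}$ converges to a minimizer and $r_n=o(1/n)$.*

*Proof* For $p=2$ we have $u_n=0$. Let $p>2$. By Lemma 3.1 we may assume that $\liminf\|x_n\|>0$. Fact 3 and (3.2) then give $\|v_n\|\le\frac12\|x_n\|$ for large $n$.

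Consider such a step, rescaled so that $\|x_n\|=1$. Put $\mu=j(x_n)-j(y_n)$ and $P=\langle\mu,v_n\rangle\le C$. We have

$$\begin{aligned}u_n={}&c(x_{n+1})\big[j(x_{n+1})-j(x_n)+\alpha_n\mu\big]-\alpha_n\big[c(x_{n+1})-c(y_n)\big]\mu\\&+\big[c(x_{n+1})-(1-\alpha_n)c(x_n)-\alpha_nc(y_n)\big]j(x_n).\end{aligned}$$

Lemma 2.1(i) and Hölder's inequality give $\|\mu\|\le C\sqrt P$. Thus Lemmas 2.1(iii) and 2.2 yield $\|u_n\|\le C(P^{1/q}+P)\le CD(x_n,y_n)^{1/q}$, with $C$ depending only on $p$.

Undoing the scaling produces the factor $\|x_n\|^{1-2/q}$, which is bounded because $q<2$. By (3.2) and Young's inequality, for every $\epsilon>0$ and all large $n$,

$$\|u_n\|\le\epsilon\, t_{n+1}(r_n-r_{n+1})+C_\epsilon t_{n+1}^{1-p}.$$

The last term is summable. Taking $\epsilon\|z\|\le\frac12$ in (3.2), we obtain $\sum t_{n+1}(r_n-r_{n+1})<\infty$. Hence $\sum\|u_n\|<\infty$, and Lemma 3.1 applies. □

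From here through Proposition 3.3 we assume that $3/2<p<2$, so that $2<q<3$. Unless stated otherwise, constants depend only on $p$, $d$ and $\underline\alpha$.

It is convenient to use continuous time. We call the $t_n$ *nodes* and the intervals $[t_n,t_{n+1}]$ *steps*. For $t_n\le t<t_{n+1}$, let

$$x(t)=x_n-(t-t_n)v_n,\quad v(t)=v_n,\quad w(t)=w_n,\quad \mu(t)=j(x_n)-j(y_n),$$

and define

$$e_i=\mu_iv_i,\qquad P=\sum_ie_i,\qquad F(t)=f(x(t)),\qquad \zeta=-F'-\langle w,v\rangle .$$

The function $\eta(\theta)=f(x_n-\theta v_n)-f(y_n)-(1-\theta)\langle w_n,v_n\rangle$ is convex, continuous and nonnegative on $[0,1]$, and $\eta(1)=0$. Hence $F$ is locally absolutely continuous, and $\zeta=-\eta'\ge\eta$ almost everywhere, with $\theta=t-t_n$. The subgradient inequality at $y_n$ now gives, for almost every $t$ and every $T$,

$$\zeta(t)\ge0,\qquad F(t)-F(T)\le\zeta(t)+\langle w(t),x(t)-x(T)\rangle.\tag{3.4}$$

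A *window* is a nonempty finite union $I$ of consecutive steps, and $|I|$ is its length. Let $\Sigma(I)$ be the union of the corresponding segments $[x_n,y_n]$; this set is connected. Put

$$\mathcal E_i(I)=\int_Ie_i,\qquad a_i(I)=\min_{\xi\in\Sigma(I)}|\xi_i|\qquad(1\le i\le d),$$

and also $\mathcal E_0(I)=\int_IP$ and $a_0(I)=1$. Since $\alpha_n\ge\underline\alpha$, we have $e_i\le C\mathcal E_i(I)$ on $I$. Lemma 2.1(i) and the Cauchy–Schwarz inequality give

$$|\omega(\xi_i)-\omega(\xi_i')|\le C\big(|I|\mathcal E_i(I)\big)^{1/2},\quad\forall\xi,\xi'\in\Sigma(I).\tag{3.5}$$

For $0\le i\le d$ let

$$\rho_i(I)=\big(|I|\mathcal E_i(I)/a_i(I)^p\big)^{1/2},$$

with $\rho_i(I)=\infty$ if $a_i(I)=0$.

Let $B\subset\{1,\dots,d\}$, and let $L$ be its complement. We call $(I,B)$ *admissible* if $\frac12\le\|\xi\|\le2$ on $\Sigma(I)$ and $\rho_i(I)\le1$ for all $i\in L\cup\{0\}$. Thus only the coordinates in $B$ may change sign or order of magnitude. For an admissible pair define

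$$\mathcal E_B(I)=\sum_{i\in B}\mathcal E_i(I),\qquad \Gamma(I)=\sum_{i\in L\cup\{0\}}\rho_i(I)\mathcal E_i(I),$$

$$W_0(I)=\min_{\lambda\in\mathbb R}\operatorname*{osc}_{t\in I}\big(F(t)+\lambda t\big)+\int_I\zeta+\mathcal E_B(I),\qquad R(I)=\int_I\Big\|w+\frac d{dt}Jx\Big\| .$$

Passing to a subwindow preserves admissibility and does not increase any of these quantities. The integral of $w+\frac d{dt}Jx$ over the $n$th step is $u_n$. Hence $R(I)$ bounds the sum of the $\|u_n\|$ over $I$. We omit the argument $I$ when it is clear.

**Lemma 3.2** *If $(I,B)$ is admissible, then $R\le C\Gamma^{1/q}+C|I|^{1/p}\mathcal E_B^{1/q}$.*

*Proof* On the $n$th step put $\beta=c(x_n)-c(y_n)$ and $\gamma=\mu+\frac d{dt}j(x)$. Then

$$w=c(x_n)\mu+\beta j(y_n),\tag{3.6}$$

and therefore

$$w+\frac d{dt}Jx=c(x)\gamma+\big(c(x_n)-c(x)\big)\mu+\beta\big(j(y_n)-j(x)\big)+\Big(\beta+\frac d{dt}c(x)\Big)j(x).$$

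Since $P\le C$, Lemmas 2.1(iii) and 2.2 bound the norm of this vector by $C\sum_i|\gamma_i|+CP^{1/2+1/q}$. By Hölder's inequality,

$$\int_IP^{1/2+1/q}\le\rho_0(\mathcal E_0/|I|)^{1/q}\le C\Gamma^{1/q}.$$

For $i\in L$, Lemma 2.1(ii) gives

$$\int_I|\gamma_i|\le C\mathcal E_i/a_i=C\rho_i^{2/p}\mathcal E_i^{1/q}|I|^{-1/p}\le C\Gamma^{1/q}.$$

For $i\in B$, the integral of $|\gamma_i|$ over one step is at most $2|\mu_i|\le Ce_i^{1/q}$. Hence $\int_I|\gamma_i|\le C|I|^{1/p}\mathcal E_i^{1/q}$. □

The next lemma says that, between times at which all coordinates in $B$ nearly vanish, their motion must be paid for by a deceleration of the others. A bar denotes the mean value of a function over the indicated interval.

**Lemma 3.3** *Let $(I,B)$ be admissible, $h=|I|$, $\mathcal E_B>0$ and $0<\theta\le1$. Call a node $T\in I$ small if $|x_i(T)|^p\le\theta h\mathcal E_B$ for all $i\in B$, and suppose that a small node exists. Put*

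$$\Delta=h\Gamma+\int_I\zeta+\mathcal E_B+\theta^{1/p}h\mathcal E_B+(\theta h\mathcal E_B)^{1/p}R .$$

*Then there are nonnegative integrable functions $Q$ and $b$ on $I$ such that*

$$b\asymp\zeta+\sum_{i\in B}e_i,\qquad\int_I|F'+Q+b|\le C\Gamma,\tag{3.7}$$

*and, whenever $s<t<T$ lie in $I$ and $T$ is a small node,*

$$(t-s)\Big(\overline Q[s,t]-\overline Q[t,T]-\big(1-\tfrac p2\big)\overline b[t,T]\Big)\ge-\frac C{T-s}\sum_{i\in B}|x_i(s)|^p-\frac{Ch\Delta}{(T-t)^2}.\tag{3.8}$$

*Proof* *Step 1: freezing the geometry.* Fix $\bar x\in\Sigma(I)$. By (3.5), every $\xi\in\Sigma(I)$ satisfies $\psi(\xi)=\psi(\bar x)+O(\rho_0)$ and

$$|\xi_i|^p\le Ch\mathcal E_B\le C\rho_0^2\quad(i\in B),\qquad |\xi_i|\asymp a_i,\quad \xi_i/\bar x_i=1+O(\rho_i)\quad(i\in L).\tag{3.9}$$

Since $\rho_ia_i^{p/2}\le\rho_0$ for $i\in L$, Lemma 2.1(i) gives, throughout $I$,

$$j(\xi_i)v_i=O(\rho_0\sqrt P)\quad(i\in B),\qquad\big(j(\xi_i)-j(\bar x_i)\big)v_i=O(\rho_0\sqrt P)\quad(i\in L).$$

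Put $c_0=c(\bar x)$, $c_1=\chi'(\psi(\bar x))>0$ and $\nu=\sum_{i\in L}j(\bar x_i)v_i$. By the mean value theorem, the terms of (3.6) satisfy

$$c(x_n)=c_0+O(\rho_0),\qquad\beta=c_1\nu+O(\rho_0\sqrt P),\qquad\mu_i=j'(\bar x_i)v_i\big(1+O(\rho_i)\big)\quad(i\in L).$$

Let $\varepsilon=\rho_0P+\sum_{i\in L}\rho_ie_i$, so that $\int_I\varepsilon=\Gamma$. For almost all $\tau,\tau'\in I$ we obtain

$$\sum_{i\in L}w_i(\tau)v_i(\tau')=c_0\sum_{i\in L}j'(\bar x_i)v_i(\tau)v_i(\tau')+c_1\nu(\tau)\nu(\tau')+O\big(\varepsilon(\tau)+\varepsilon(\tau')\big).\tag{3.10}$$

Likewise, $\sum_{i\in B}w_iv_i=c_0\sum_{i\in B}e_i+O(\varepsilon)$. Define

$$Q=c_0\sum_{i\in L}j'(\bar x_i)v_i^2+c_1\nu^2,\qquad b=\zeta+c_0\sum_{i\in B}e_i .$$

Then $-F'=Q+b+O(\varepsilon)$, which proves (3.7).

*Step 2: a differential inequality.* The main term in (3.10) is at most $\frac12(Q(\tau)+Q(\tau'))$. Insert $x(\tau)-x(T)=\int_\tau^Tv$ in (3.4) for the coordinates in $L$. With $\lambda(\tau)=\overline Q[\tau,T]$, this gives

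$$(T-\tau)^2\lambda'(\tau)=\int_\tau^TQ-(T-\tau)Q(\tau)\le2\phi(\tau)-2\int_\tau^Tb,\tag{3.11}$$

where

$$\phi=\zeta+\sum_{i\in B}w_i\big(x_i-x_i(T)\big)+C(h\varepsilon+\Gamma).$$

*Step 3: the coordinates in $B$.* Put $U=\frac{c_0}q\sum_{i\in B}|x_i|^p$ and $\kappa=(p+2)/8$, so that $p/4<\kappa<1/2$. We claim that, for $\tau\le t\le T$ in $I$,

$$\int_\tau^t\phi\le U(\tau)+C\Delta,\qquad U(\tau)\le\kappa(T-\tau)\int_\tau^Tb+C\Delta.\tag{3.12}$$

Let $i\in B$. By (3.6), (3.9) and Lemma 2.1,

$$w_ix_i=c_0\mu_ix_i+O(\rho_0^2\sqrt P)=-\frac{c_0}q\frac d{dt}|x_i|^p+O(e_i+\rho_0^2\sqrt P).$$

Here $\int_I\rho_0^2\sqrt P\le\rho_0^3\le h\Gamma$. Moreover, the definition of $R$ and (3.9) give

$$\Big|x_i(T)\int_\tau^tw_i\Big|\le(\theta h\mathcal E_B)^{1/p}\big(C(h\mathcal E_B)^{1/q}+R\big)\le C\Delta .$$

This proves the first inequality in (3.12).

For the second, fix $\epsilon>0$ with $(1+\epsilon)^2p/4\le\kappa$. Lemma 2.1(ii) gives $j'(x_i)v_i^2\le e_i(1+C|v_i|/|x_i|)$. Since $e_i\le C\mathcal E_B$, Lemma 2.1(i) shows that $|v_i|/|x_i|$ is as small as we wish wherever $|x_i|^p\ge C_1\mathcal E_B$, provided that the constant $C_1$ is large. At such times,

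$$\Big(\frac d{dt}|x_i|^{p/2}\Big)^2=\frac{pq}4j'(x_i)v_i^2\le(1+\epsilon)\frac{pq}4e_i .$$

Integrate from $\tau$ until the first time in $[\tau,T]$ at which $|x_i|^p\le C_1\mathcal E_B$, or until $T$ if there is none. We get

$$|x_i(\tau)|^{p/2}\le C\Delta^{1/2}+\Big((1+\epsilon)\frac{pq}4(T-\tau)\int_\tau^Te_i\Big)^{1/2}.$$

Squaring and summing over $B$ completes the proof of (3.12).

*Step 4: integration.* Integration by parts and (3.12) give

$$\begin{aligned}\int_s^t\frac{\phi(\tau)\,d\tau}{(T-\tau)^2}&=\frac{\int_s^t\phi}{(T-s)^2}+2\int_s^t\frac{\int_\tau^t\phi}{(T-\tau)^3}\,d\tau\\&\le\frac{U(s)}{(T-s)^2}+2\kappa\int_s^t\frac{\int_\tau^Tb}{(T-\tau)^2}\,d\tau+\frac{C\Delta}{(T-t)^2}.\end{aligned}$$

Now $2(1-2\kappa)=1-p/2$ and $\int_\tau^Tb\ge\int_t^Tb$. Hence (3.11) yields

$$\lambda(s)-\lambda(t)\ge\big(1-\tfrac p2\big)\frac{t-s}{T-s}\,\overline b[t,T]-\frac{2U(s)}{(T-s)^2}-\frac{C\Delta}{(T-t)^2}.$$

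The left side equals $\frac{t-s}{T-s}(\overline Q[s,t]-\overline Q[t,T])$. Multiplying by $T-s$ gives (3.8). □

We shall twice use an elementary *cutting rule*. Let $\varphi\ge0$ be integrable on a window $I$, and let $N\ge1$ be an integer. Then $I$ can be cut into at most $CN$ windows $H$, each of which is a single step or satisfies

$$|H|\le |I|/N,\qquad \int_H\varphi\le\frac1N\int_I\varphi .$$

Indeed, mark points that divide the length, and points that divide the integral, into $N$ equal parts. Then isolate the steps that contain a marked point.

**Proposition 3.2** *Let $3/2<p<2$ and $\delta=(3-q)/2$. There are constants $M$ and $\Lambda$, depending only on $p$, $d$ and $\underline\alpha$, such that every admissible pair $(I,B)$ satisfies*

$$R(I)^q\le\Lambda|I|^{1-\delta}W(I),\qquad\text{where }W=W_0+M\Gamma.\tag{3.13}$$

*Proof* Let $K\ge2$ be an integer, to be fixed at the end, and let $M=K^{22}$. We use induction on the cardinality of $B$, enlarging $\Lambda$ at each stage. Constants $C$ are independent of $K$. Constants $C_K$ may depend on $K$ and on the value of $\Lambda$ at the preceding stage, but not on its present value.

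Write $h=|I|$ and $W=W(I)$. If $\mathcal E_B=0$ or $h\le M$, Lemma 3.2 gives (3.13) as soon as $\Lambda\ge C_K$. This covers $B=\emptyset$ and all single steps. For fixed $B\ne\emptyset$ we use a second induction, on the number of steps in $I$. Thus assume that $\mathcal E_B>0$, that $h>M$, and that (3.13) holds on all proper subwindows. Put

$$Y=\frac{R(I)^q}{h^{1-\delta}W},\qquad\theta=M^{-p}(1+Y)^{-p/q}.$$

Define small nodes and $\Delta$ as in Lemma 3.3. Since $R\le(YhW)^{1/q}$,

$$\Delta\le ChW/M.\tag{3.14}$$

Divide $I$ into $K$ closed intervals of length $h'=h/K$. In each interval that contains small nodes, mark the first and the last one. If these differ, call the window between them a *core*. The marked nodes cut $I$ into at most $K$ cores and at most $2K+1$ other windows. The latter have no small interior nodes.

*Step 1: windows other than cores.* Apply the cutting rule to $I$ with $\varphi=\sum_{i\in B}e_i$ and $N=\lceil C_2\theta^{-1/2}\rceil$, where $C_2$ is a large constant. This cuts the windows in question into at most $C(N+K)$ pieces $H$.

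A piece with more than one step contains a node that is not small. At that node, some $i\in B$ satisfies

$$|x_i|^p>\theta h\mathcal E_B(I)\ge C_2^2|H|\mathcal E_i(H).$$

By (3.5), $\rho_i(H)\le1$ if $C_2$ is large enough. Hence $(H,B\setminus\{i\})$ is admissible, and its quantity $W_0+M\Gamma$ is at most $MW$. The first induction hypothesis gives $R(H)\le C_K(h^{1-\delta}W)^{1/q}$. Lemma 3.2 gives the same bound for single steps. The total contribution to $R(I)$ is therefore at most

$$C_K(1+Y)^{p/(2q)}(h^{1-\delta}W)^{1/q}.\tag{3.15}$$

*Step 2: cores shorter than $hK^{-7}$.* We have $(1-\delta)/q>1/6$. By the second induction hypothesis, these cores contribute at most

$$K\big(\Lambda(hK^{-7})^{1-\delta}W\big)^{1/q}\le K^{-1/6}(\Lambda h^{1-\delta}W)^{1/q}.\tag{3.16}$$

*Step 3: the remaining cores.* Split them into two families according to the parity of the interval from which they came. Let $I_1,\dots,I_k$ be one family in increasing order, and let $G_l$ be the gap between $I_l$ and $I_{l+1}$. Then $|I_l|\le h'\le|G_l|$, and all endpoints are small nodes. We shall prove that

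$$\sum_{l=1}^kW(I_l)^{1/q}\le CK^{1-2/q}W^{1/q}.\tag{3.17}$$

Whenever $T-t\ge hK^{-7}$, the last term in (3.8) is $O(K^{-8}W)$ by (3.14). So is the other error term if $s$ is a small node. Hence consecutive members $H,H'$ of the chain $I_1,G_1,I_2,\dots,I_k$ satisfy

$$\overline Q(H)-\overline Q(H')\ge\big(1-\tfrac p2\big)\overline b(H')-\epsilon,\qquad\epsilon=\frac{C_3W}{Kh},\tag{3.18}$$

for a constant $C_3\ge1$.

Let $\lambda^*$ attain the minimum in the definition of $W_0(I)$. By (3.7), $|\int_H(Q-\lambda^*)|\le CW$ for every interval $H\subset I$. By (3.18), the means of $Q$ decrease along the chain, up to a total error $2K\epsilon\le CW/h$. The part of the chain ending with $G_l$ has length at least $lh'$, and the part beginning with $G_l$ has length at least $(k-l)h'$. Therefore

$$-\frac{CW}{(k-l)h'}\le\overline Q(G_l)-\lambda^*\le\frac{CW}{lh'},\qquad1\le l<k.\tag{3.19}$$

For $1<l<k$ put $\sigma_l=\overline Q(G_{l-1})-\overline Q(G_l)+3\epsilon$. By (3.18),

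$$\sigma_l\ge\epsilon,\qquad\overline b(I_l)\le C\sigma_l,\qquad\overline Q(I_l)-\overline Q(G_l)\le\sigma_l.\tag{3.20}$$

Write $I_l=[T_1,T_2]$ and $G_l=[T_2,T_3]$. For $t\in I_l$ put

$$\Psi(t)=\int_t^{T_2}\big(Q-\overline Q(G_l)\big).$$

By (3.5), $\sum_{i\in B}|x_i(t)|^p\le Ch'\mathcal E_B(I_l)+C\Delta$ on $I_l$. Applying (3.8) to the triples $(t,T_2,T_3)$ and $(T_1,t,T_3)$, we obtain

$$\Psi(t)\ge-C\int_{I_l}b-CK^{-8}W,\qquad\Big(1+\frac{t-T_1}{T_3-t}\Big)\Psi(t)\le\Psi(T_1)+CK^{-8}W .$$

By (3.20), $\Psi(T_1)\le h'\sigma_l$ and $\Gamma(I)\le K^{-8}W\le h'\sigma_l$. Thus $|\Psi|\le Ch'\sigma_l$ on $I_l$. Together with (3.7) and (3.20), this gives

$$W_0(I_l)\le Ch'\sigma_l .$$

The sum of the $\sigma_l$ telescopes. Hence (3.19) implies, for $1\le m<k/2$,

$$\sum_{m<l\le k-m}W_0(I_l)\le CW/m .$$

At most $2m$ indices satisfy $m\le\min\{l-1,k-l\}<2m$. By Hölder's inequality, they contribute at most $Cm^{1-2/q}W^{1/q}$ to $\sum_lW_0(I_l)^{1/q}$. Sum over $m=1,2,4,\dots$, and use $W_0(I_l)\le W$ for $l=1,k$. Since $q>2$, we obtain (3.17) with $W_0$ on the left.

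It remains to treat $M\Gamma$. For $i\in L\cup\{0\}$ with $\mathcal E_i(I)>0$,

$$\rho_i(I_l)\mathcal E_i(I_l)\le K^{-1/2}\Big(\frac{\mathcal E_i(I_l)}{\mathcal E_i(I)}\Big)^{3/2}\rho_i(I)\mathcal E_i(I).$$

As $3/(2q)<1$, concavity gives $\sum_l\Gamma(I_l)^{1/q}\le CK^{1-2/q}\Gamma(I)^{1/q}$. This proves (3.17).

By the second induction hypothesis, the two families contribute at most

$$CK^{1-2/q}\big(\Lambda(h/K)^{1-\delta}W\big)^{1/q}=CK^{-\delta/q}(\Lambda h^{1-\delta}W)^{1/q}.\tag{3.21}$$

*Step 4: closing the induction.* Adding (3.15), (3.16) and (3.21), we find

$$Y^{1/q}\le\big(CK^{-\delta/q}+K^{-1/6}\big)\Lambda^{1/q}+C_K(1+Y)^{p/(2q)}.$$

Since $p>3/2$, we have $\delta>0$. Fix $K$ so that the coefficient of $\Lambda^{1/q}$ is at most $\frac12$. Since $p<2$, we can then take $\Lambda$ so large that the last term is at most $\frac12Y^{1/q}$ whenever $Y\ge\Lambda$. It follows that $Y\le\Lambda$. □

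**Proposition 3.3** *If $3/2<p<2$, then $\{x_n\}$ converges to a minimizer and $r_n=o(1/n)$.*

*Proof* By Lemma 3.1 we may assume that $\|x_n\|\ge a>0$ for large $n$. Fix a minimizer $z$. Constants may now depend on $a$ and $z$.

Fact 4 and (3.4) give $(p-1)\|v\|^2\le\langle w,v\rangle\le-F'$. Hence every window $H$ satisfies

$$\operatorname{diam}\Sigma(H)\le C\big(|H|\operatorname{osc}_HF\big)^{1/2}.\tag{3.22}$$

Let $\varrho>0$ be the norm of the first iterate of $H$. Suppose that $|H|\operatorname{osc}_HF\le\epsilon_0\varrho^2$, where $\epsilon_0$ is a small constant. Replacing $x_n$ by $x_n/\varrho$ and $f$ by $\varrho^{-2}f(\varrho\,\cdot)$ preserves (1.2). After this scaling, (3.22) and Lemma 2.2 show that $P\le-CF'$ on $H$ and that $(H,\{1,\dots,d\})$ is admissible, with $W(H)\le C\operatorname{osc}_HF$. In the original scale, Proposition 3.2 becomes

$$R(H)\le C\varrho^{1-2/q}\big(|H|^{1-\delta}\operatorname{osc}_HF\big)^{1/q}.\tag{3.23}$$

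Let $n$ be large, and let $n'$ be the first index with $t_{n'}\ge2t_n$. Put $I=[t_n,t_{n'}]$ and $S=1+\Phi_n$. Then $t_n\le|I|\le t_n+1$ and $|I|\operatorname{osc}_IF\le S$. By fact 1 and (3.22), $\|\xi\|^2\le CS$ on $\Sigma(I)$.

The cutting rule with $\varphi=-F'$ divides $I$ into at most $CS^{1/2}$ windows $H$ with $|H|\operatorname{osc}_HF\le\epsilon_0a^2$. For single steps this condition holds because $n$ is large and $r_k-r_{k+1}\to0$. By (3.23),

$$R(I)\le CS^{1/2}S^{1/2-1/q}\big(t_n^{-\delta}S\big)^{1/q}=Ct_n^{-\delta/q}(1+\Phi_n).\tag{3.24}$$

Now (3.2) gives $1+\Phi_{n'}\le(1+Ct_n^{-\delta/q})(1+\Phi_n)$. Repeat the passage from $n$ to $n'$. The times grow geometrically, so $\Phi_n$ is bounded along the resulting indices. Then (3.24) gives $\sum\|u_n\|<\infty$, and Lemma 3.1 applies. □

We now show that convergence fails for all remaining exponents, including $p=3/2$.

**Proposition 3.4** *Let $1<p\le3/2$, $d\ge3$ and $0<\alpha<1$. There are a Lipschitz convex function $f:\ell_p^d\to\mathbb R$ that attains its minimum, and a starting point, for which (1.2) with $\alpha_n=\alpha$ satisfies $\|x_n\|\to\infty$.*

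*Proof* We treat $d=3$; for larger $d$, append zero coordinates to all vectors. The notation introduced below is local to this proof. We index the sequence by $n\ge n_0$, with $n_0$ large. All asymptotic estimates are uniform in $n_0$. Put

$$s_n=\frac1{n\log n},\qquad\tau_n=s_n-s_{n+1},\qquad a_n=\big(n^3\log^{5/2}n\big)^{-1/p},\qquad\lambda_n=\log\log n .$$

The sequences $\tau_n$, $a_n$ and $\lambda_na_n^{p-1}$ decrease for $n\ge n_0$. Since $\tau_n\sim1/(n^2\log n)$ and $q\ge3$,

$$\lambda_na_n^p=o(\tau_ns_n),\qquad a_n^{p-1}\ge\frac1{n\log^{5/6}n},\qquad\lambda_ns_n=o(a_n^{p-1}).\tag{3.25}$$

Let $b_{n_0}=1$ and $b_{n+1}=b_n+\alpha s_n$. Then $1\le b_n\le\lambda_n$ and $b_n\to\infty$. Define

$$x_n=\begin{cases}(b_n,a_n,0),&n\text{ even},\\(b_n,0,a_n),&n\text{ odd},\end{cases}\qquad y_n=x_n+\frac{x_{n+1}-x_n}\alpha,\qquad w_n=Jx_n-Jy_n .$$

With $\beta_n=b_n+s_n$, we have $y_n=(\beta_n,-\frac{1-\alpha}\alpha a_n,\frac1\alpha a_{n+1})$ for even $n$. For odd $n$ the last two coordinates are exchanged. The formula for $J$ gives

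$$w_{n,1}=-s_n+O(a_n^p),\qquad|w_{n,2}|+|w_{n,3}|\le C\lambda_na_n^{p-1},\tag{3.26}$$

$$w_{n,2}+w_{n,3}=b_n^{2-p}\Big(\frac{a_n}\alpha\Big)^{p-1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}-1+o(1)\big)\ge C^{-1}a_n^{p-1}.\tag{3.27}$$

The last inequality uses $0<p-1<1$ and $0<\alpha<1$.

We have $\beta_{n+1}-\beta_n=\alpha s_n-\tau_n\sim\alpha s_n$. Put

$$f_n=\sum_{l\ge n}\frac{s_l+s_{l+1}}2(\beta_{l+1}-\beta_l),$$

so that $0<f_n\le Cs_n$. For $k\ne n$ and $m=\min\{k,n\}$, consider

$$\sigma_{nk}=f_k-f_n+s_n(\beta_k-\beta_n)=\sum_{m\le l<\max\{k,n\}}\Big|\frac{s_l+s_{l+1}}2-s_n\Big|(\beta_{l+1}-\beta_l).$$

Each modulus is at least $\tau_n/2$, and the one with $l=m$ is at least $\tau_m/2$. Hence

$$\sigma_{nk}\ge\max\Big\{\tfrac12\tau_n|\beta_k-\beta_n|,\ \tfrac\alpha4\tau_ms_m\Big\}.$$

By (3.25) and (3.26), for large $n_0$ and all $k\ne n$,

$$f_k-f_n-\langle w_n,y_k-y_n\rangle\ge\sigma_{nk}-Ca_n^p|\beta_k-\beta_n|-C\lambda_ma_m^p\ge0.\tag{3.28}$$

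For $z=(0,-1,-1)$, (3.25)–(3.27) also give

$$f_n+\langle w_n,z-y_n\rangle\le C\lambda_ns_n+C\lambda_na_n^p-C^{-1}a_n^{p-1}<0.\tag{3.29}$$

Define

$$f(x)=\max\Big\{0,\ \sup_{n\ge n_0}\big[f_n+\langle w_n,x-y_n\rangle\big]\Big\}.$$

By (3.29), $f(z)=0=\min f$. The function $f$ is convex, and it is Lipschitz because $\{w_n\}$ is bounded. By (3.28), $f(y_n)=f_n$ and $w_n\in\partial f(y_n)$. This means that $y_n=\pi_f(Jx_n)$. Thus $\{x_n\}$ satisfies (1.2), while $\|x_n\|\ge b_n\to\infty$. □

Propositions 3.1, 3.3 and 3.4 together give the main result.

**Theorem 3.1** *Let $X=\ell_p^d$ with $1<p<\infty$ and $3\le d<\infty$, and let $0<\alpha<1$. The following are equivalent:*

(i) *$p>3/2$;*

(ii) *for every $f\in\Gamma_0(X)$ with a minimizer and every $x_0\in\operatorname{dom}f$, the sequence (1.2) with $\alpha_n=\alpha$ is bounded;*

(iii) *for all such $f$ and $x_0$, and all $\alpha_n\in(0,1]$ with $\inf\alpha_n>0$, the sequence (1.2) converges to a minimizer and $f(x_n)-\min f=o(1/n)$.*

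**Remark 3.1** It is stated in [4, Section 2] that $e_V^f$ is always convex. This fails for the function in Proposition 3.4. Indeed, convexity would give, for a minimizer $z$,

$$\langle Jx_n-Jz,x_n-y_n\rangle\ge e_V^f(Jx_n)-e_V^f(Jz)\ge D(y_n,x_n).$$

By fact 2, this implies $D(y_n,z)\le D(x_n,z)$. Since $D(\cdot,z)$ is convex, $\{x_n\}$ would be bounded. The convergence proof in [4] does not use that statement.

## 4 Application

For $p\ge2$ our argument does not depend on the dimension, and it allows a forward step. Consider the problem treated in [4, Section 4],

$$\min_{x\in X}f(x)+g(x),\tag{P}$$

where $f\in\Gamma_0(X)$ and $g:X\to\mathbb R$ is convex and Gâteaux differentiable. We replace the conditions at the origin imposed there by the relative smoothness condition of Bauschke, Bolte and Teboulle [14].

**Proposition 4.1** *Let $2\le p<\infty$. Let $X=\ell_p^d$, or let $X=\ell_p$ and suppose that bounded subsets of $\operatorname{dom}f$ are relatively compact. Assume that $\frac12\|\cdot\|^2-g$ is convex and that* (P) *has a solution. If $x_0\in\operatorname{dom}f$, $\alpha_n\in(0,1]$ and $\inf\alpha_n>0$, then*

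$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f\big(Jx_n-\nabla g(x_n)\big)$$

*converges in norm to a solution of* (P)*, and $(f+g)(x_n)-\min(f+g)=o(1/n)$.*

*Proof* Put $y_n=\pi_f(Jx_n-\nabla g(x_n))$. For every $\xi\in X$,

$$f(y_n)-f(\xi)\le\langle Jx_n-Jy_n-\nabla g(x_n),y_n-\xi\rangle,$$

$$g(y_n)-g(\xi)\le\langle\nabla g(x_n),y_n-\xi\rangle+D(y_n,x_n).$$

Adding these and using fact 2, we obtain (3.1) with $f+g$ in place of $f$. The proofs of Lemma 3.1 and Proposition 3.1 use the definition of $y_n$ only through (3.1). They use finite dimensionality only to find a cluster point of a bounded sequence in $\operatorname{dom}f$. Hence both proofs apply to $f+g$. □

## 5 Concluding remark

In $\ell_p^d$ with $d\ge3$ and weights bounded away from zero, iteration (1.2) solves every convex minimization problem that has a solution exactly when $p>3/2$. The positive result needs no boundedness of the solution set, no growth condition and no hypothesis at the origin.

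The constants in Proposition 3.2 depend on $d$, so we make no claim for infinite-dimensional $\ell_p$ with $3/2<p<2$. We have also not treated the plane with $p\le3/2$, weights tending to zero, or a forward step when $3/2<p<2$.

## References

1. Eckstein, J, Bertsekas, DP: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293-318 (1992)
2. Alber, Y: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15-50. Dekker, New York (1996)
3. Wu, K-Q, Huang, N-J: Properties of the generalized $f$-projection operator and its applications in Banach spaces. Comput. Math. Appl. **54**, 399-406 (2007)
4. Guan, W-B: An iterative method for variational inequality problems. J. Inequal. Appl. **2013**, 574 (2013)
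5. Chen, G, Teboulle, M: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538-543 (1993)
6. Kamimura, S, Kohsaka, F, Takahashi, W: Weak and strong convergence theorems for maximal monotone operators in a Banach space. Set-Valued Anal. **12**, 417-429 (2004)
7. Bonettini, S, Loris, I, Porta, F, Prato, M: Variable metric inexact line-search-based methods for nonsmooth optimization. SIAM J. Optim. **26**, 891-921 (2016)
8. Ochs, P, Fadili, J, Brox, T: Non-smooth non-convex Bregman minimization: unification and new algorithms. J. Optim. Theory Appl. **181**, 244-278 (2019)
9. Chen, H, Fan, J, So, AM-C: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
10. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
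11. Brézis, H: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
12. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
13. Xu, H-K: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
14. Bauschke, HH, Bolte, J, Teboulle, M: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330-348 (2017)
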